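# Optimal Noise for Differentially Private SQL: A Dichotomy for Flexible Privacy Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible privacy policies let a curator protect the existence of some records, protect selected columns of others, and publish the rest. The DP4SQL system calibrates noise to an upper bound on a query's sensitivity under such a policy. This paper determines when an efficient mechanism can match the *true* sensitivity. For select-join-aggregate queries, the answer depends only on whether the policy can change the owner of a record.

If it cannot, we give a polynomial-time pure DP mechanism that is optimal on each database up to a power of a doubly logarithmic factor. It handles self-joins, replaced columns and negative values. If it can, truncation provably fails. Moreover, assuming that tensor PCA is hard, some fixed counting query forces every polynomial-time mechanism to have polynomially more error than the correctly calibrated Laplace mechanism. Finally, replacing private foreign keys by NULL in counterfactual worlds makes our mechanism applicable to every policy.

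## 1 Introduction

Differential privacy (DP) [2] is the standard way to publish statistics about confidential data, and DP SQL systems [3, 4, 5] make it available to non-experts. Most of these systems fix one notion of neighboring databases. DP4SQL, due to Cascio, Tong, Kifer, Ding and Zhang [1], instead derives the neighbors from labels on tables and columns. Its aim is to add neither too little noise nor too much.

DP4SQL addresses the first half of this aim with rules that bound sensitivity from above. The second half is open. The bounds can be loose, they depend on declared worst-case frequencies, and truncation is left as future work.

Consider the university database of [1]. Enrollment records refer to a student and a section, and sections refer to a faculty member. To protect a faculty member, a counterfactual world changes her salary and the grades she assigned. To protect a student, it deletes him. Section sizes are public, so his enrollments must then be handed to other students. Both policies are written with the same labels, but they lie on opposite sides of a computational boundary.

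The contributions of this paper are the following.

- **An optimal mechanism.** If records never change owners, every select-join-aggregate query can be answered in polynomial time with error $O((\log\log G)^k)$ times a local lower bound that applies to all mechanisms. Here $G$ bounds the answer and $k$ depends only on the schema and query. The error does not depend on the declared frequency bounds (Section 5).
- **A computational barrier.** For every other policy, and assuming that tensor PCA is hard, some counting query makes every efficient mechanism lose a factor $m^{\gamma}$ against the Laplace mechanism. Here $m$ is the declared frequency bound and $\gamma<1/3$ is arbitrary. Against a local benchmark, the loss can be made any power of $m$ (Section 6).
- **A dichotomy and a remedy.** These results classify all well-formed policies (Section 7). For the hard ones, a change to the counterfactual worlds restores efficiency and keeps the same public information (Section 8).

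## 2 Related Work

PINQ [3], FLEX [4], PrivateSQL [5] and DP4SQL [1] propagate stability bounds through a query plan and make no optimality claim. He et al. [6] showed that computing sensitivity under Blowfish policies is NP-hard. Such a result does not limit mechanisms, because a mechanism need not compute the sensitivity.

R2T and its successor [7] are optimal up to logarithmic and doubly logarithmic factors when neighbors are formed by deletion and all weights are nonnegative. DP-S4S [8] scales this approach by sampling. In that special case the ratio of [7] is better than ours. These mechanisms charge each entity for its total contribution, so they cannot exploit the cancellation caused by replacement or negative values. Our notion of local optimality follows Dong and Yi [9].

Inverse sensitivity mechanisms [10, 11] and the privacy wrappers of Linder et al. [12] apply to very general functions. For pure DP, the general wrapper of [12] evaluates the function on $n^{O(\log G/\epsilon)}$ subsets of the $n$ entities. We use the exponential mechanism [15] with scores from a linear program in the style of Sherali and Adams [16]. Convex relaxations were used as scores by Hopkins et al. [13], and by Chen et al. [14] for the edge density of random graphs. Our program handles arbitrary signed polynomials on worst-case inputs.

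Georgiev and Hopkins [17] proved computational gaps for private sparse mean estimation. Closest to our lower bound is the black-box bound of [12], from which we take the idea of two nearby inputs that each look well behaved. We realize that idea with an explicit polynomial of constant degree, which a fixed SQL query evaluates. The reduction uses Gaussian cloning [22] and partial traces [23].

## 3 Notation and Background

**Relations and ownership.** A schema has integer primary keys, acyclic foreign keys and a distinguished entity relation $R^\star$. An *entity* is a record of $R^\star$, identified by its key. It *owns* itself and every record with a path of foreign keys to it. A relation is *owned* if it is $R^\star$ or has such a path to $R^\star$. A foreign key into an owned relation is an *ownership key*.

Each attribute has a public bound in $\mathbb N\cup\{\infty\}$ on the frequency of its values. A database is *valid* if it satisfies the key constraints and these bounds. We write $m$ for the largest bound on an ownership key and $N$ for the number of records.

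**Policies.** A policy [1] labels each relation $\mathsf{DEL}$, $\mathsf{REP}^{\mathcal A}$ or $\mathsf{PUB}=\mathsf{REP}^{\emptyset}$. The attributes in $\mathcal A$ are *replaceable*. All policies are assumed to be *well formed*: primary keys are not replaceable, and every foreign key from a non-$\mathsf{DEL}$ relation into a $\mathsf{DEL}$ relation is replaceable.

**Definition 3.1 (Neighboring Databases).** For valid $D,D'$ and an entity $e$ of $D$, write $D\to_e D'$ if $D'$ arises by deleting all records that $e$ owns in $\mathsf{DEL}$ relations and assigning values to the replaceable attributes of the other records that $e$ owns. Two databases are *neighbors* if one arises from the other in this way.

As in the action semantics of [1], an assigned value may equal the old one. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le \mathrm e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$ for all neighbors and all events $O$. It is $\epsilon$-DP if $\delta=0$.

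**Queries.** A *flat query* has the form $Q(D)=\sum w(t_1,\dots,t_q)$. Each $t_i$ ranges over a table, tables may repeat, and $w$ is an integer function computable in polynomial time. This covers `COUNT` and `SUM` over joins with arbitrary selections.

The schema, policy and query are fixed. The frequency bounds are part of the input. Running times may be in expectation, which permits exact sampling.

### 3.1 The Right Amount of Noise

The *error* of $\mathcal M$ on $D$ is the least $\alpha$ with $\Pr[|\mathcal M(D)-Q(D)|\le\alpha]\ge0.9$. We compare it with two benchmarks.

The *public part* of $D$ consists of its non-$\mathsf{DEL}$ tables without their replaceable columns. The *true sensitivity* $\Delta(D)$ is the supremum of $|Q(D_1)-Q(D_2)|$ over neighbors with the same public part as $D$. Neighbors share this number, so Laplace noise of scale $\Delta(D)/\epsilon$ gives $\epsilon$-DP.

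The *local modulus* $\omega_r(D)$ is the supremum of $|Q(D)-Q(D')|$ over $D'$ within $r$ neighbor steps of $D$. It is at most $r\Delta(D)$. If $Q$ has $G$ possible values, the inverse sensitivity mechanism [10] has error at most $\omega_r(D)$ with $r=O(\log G/\epsilon)$.

Both benchmarks are therefore attainable given unlimited time. Our lower bounds use the following standard fact. All proofs are in the appendices.

**Lemma 3.2 (Two Databases).** Let $\mathcal M$ be $(1,0.1)$-DP. Suppose that each of $D_0,D_1$ equals or neighbors $D^*$, and that $|Q(D_0)-Q(D_1)|\ge2\alpha$. Then $\Pr[|\mathcal M(D_b)-Q(D_b)|\ge\alpha]\ge0.14$ for some $b\in\{0,1\}$.

## 4 Motivation

**Cancellation.** Suppose that each pair of $n$ accounts shares a record with a random value $\pm1$, and we want the sum. Each account contributes $n-1$ in absolute value, so bounding absolute contributions gives error of order $n$. Yet with high probability, deleting any two accounts changes the answer by only $O(\sqrt{n\log n})$. Replacement creates the same effect in counting queries, since a changed grade removes some join results and creates others.

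**Capture.** Under the student policy, there is a hypothetical world in which a new student owns any $m$ enrollments we choose. Its counterfactual worlds distribute these enrollments freely, subject to the bounds. Two databases that differ in $m$ unrelated enrollments can thus have a common neighbor, even when no actual student takes more than two courses.

We will show that cancellation can be exploited efficiently unless capture is possible.

**Definition 4.1 (Anchored Policy).** A policy is *anchored* if no ownership key is replaceable. Otherwise it is *reassigning*.

## 5 Optimal Noise for Anchored Policies

We first translate a query into a polynomial, then attach a family of intervals to the polynomial, and finally sample an answer from these intervals.

### 5.1 Scrubbing

Give each replaceable cell a *default*. For an ownership key it is NULL. For any other attribute, sort the records by primary key and assign the admissible values cyclically in a fixed order. For a foreign key, these values are the keys of its target table, which is not owned.

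**Definition 5.1 (Scrubbing).** For a set $B$ of entities, $D\setminus B$ is obtained by deleting the $\mathsf{DEL}$ records owned by members of $B$ and resetting to their defaults the replaceable cells of the other records they own.

We write $D\setminus e$ for $D\setminus\{e\}$. Scrubbing an absent entity does nothing. Until Section 5.4, the policy is arbitrary, and databases may contain NULLs and exceed the frequency bounds. The function $w$ may treat NULL in any fixed way.

Let $\kappa\ge1$ be the largest number of foreign key paths from one relation to $R^\star$, counting the empty path. Put $k=q\kappa$ and
$$\Lambda(D)=\max_{|B|\le k}|Q(D)-Q(D\setminus B)|.$$
For an integer $G\ge4$, call $D$ *$G$-bounded* if $|Q(D\setminus B)|\le G/2$ whenever $|B|\le k$.

**Lemma 5.2 (Query Polynomial).** There is a multilinear integer polynomial $P_D$ of degree at most $k$, computable in polynomial time, such that $P_D(X)=Q(D\setminus\{e:X_e=0\})$ for all Boolean $X$. Moreover, $P_{D\setminus e}=P_D|_{X_e=0}$.

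### 5.2 Fractional Scrubbing

Write $P=\sum_S w_S\prod_{e\in S}X_e$ and $\binom r{\le j}=\sum_{i=0}^j\binom ri$, with $\binom r{\le-1}=0$. A *fractional scrub of size $r$* is a finitely supported family $\pi_U\ge0$, indexed by sets of at most $k$ entities, such that
$$\pi_\emptyset=1,\qquad\sum_{|U|=j}\pi_U\le\binom rj\quad(1\le j\le k).$$
Define
$$z_S=\sum_{U\subseteq S}(-1)^{|U|}\pi_U,\qquad\partial_U(\pi)=\sum_{S\supseteq U}w_Sz_S.$$
An actual set $B$ corresponds to $\pi_U=\mathbf 1[U\subseteq B]$. In that case $z_S$ indicates that monomial $S$ survives, and $\partial_U$ is a mixed derivative of the scrubbed polynomial.

**Definition 5.3 (Plausible Answers).** For $\tau\ge0$, let $I_r(P,\tau)$ be the set of reals $y$ for which some fractional scrub of size $r$ satisfies
$$|\partial_\emptyset(\pi)-y|\le\tau\binom r{\le k},\qquad|\partial_U(\pi)|\le\tau\binom r{\le k-|U|}\quad(1\le|U|\le k).$$

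This set is a closed interval, possibly empty, and it grows with $r$ and $\tau$. Its endpoints are values of linear programs. Only subsets of monomials of $P$ matter, so these programs need at most $2^k$ variables $\pi_U$ per monomial.

**Lemma 5.4 (Interval Properties).** Let $P=P_D$ and $P'=P|_{X_e=0}$.

1. If $\tau\ge2^k\Lambda(D)$, then $Q(D)\in I_0(P,\tau)$.
2. $I_r(P',\tau)\subseteq I_{r+1}(P,\tau)$ and $I_r(P,\tau)\subseteq I_{r+1}(P',\tau)$.
3. If $y\in I_r(P,\tau)$ and $y'\in I_{r'}(P,\tau')$, then $|y-y'|\le(\tau+\tau')\binom{r+r'}{\le k}$.

### 5.3 The Mechanism

The parameters are $G$ and rationals $\epsilon\in(0,1]$ and $\beta\in(0,1/2)$. Set $\rho=(1+\epsilon/8)^{-1}$ and $L=k+1+\lceil\log_2G\rceil$. The candidate scales are $\tau_0=0$ and $\tau_i=2^{i-1}$ for $1\le i\le L$.

Let $t$ be the least integer with $(L+1)\rho^t\le\beta/2$. Put $H=2^{k+2}G(2t+1)^k$, and let $\bar r$ be the least integer with $(2H+1)\rho^{\bar r-2t}\le\beta/4$.

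1. **Choose a scale.** Let $r_i$ be the least $r$ with $I_r(P_D,\tau_i)\ne\emptyset$, capped at $2t+1$. Put $r_{-1}=2t+1$ and $\sigma_i=\max(r_i-t,\ t-r_{i-1})$. Sample $i$ with probability proportional to $\rho^{\sigma_i}$, and set $\tau=\tau_i$.
2. **Choose an answer.** Let $J_r$ be the set of integers within $1/2$ of $I_r(P_D,\tau)$. Let $\sigma(y)$ be the least $r$ with $y\in J_r$, capped at $\bar r$. Output an integer $y\in[-H,H]$ with probability proportional to $\rho^{\sigma(y)}$.

**Theorem 5.5 (Scrubbing Mechanism).** For every policy and flat query, this mechanism runs in time polynomial in the input length and $1/\epsilon$. If $D\setminus e=D'\setminus e$ for some $e$, its output probabilities on $D$ and $D'$ differ by a factor of at most $\mathrm e^\epsilon$. If $D$ is $G$-bounded, then with probability at least $1-\beta$,
$$|y-Q(D)|\le C_k\,\Lambda(D)\left(\frac1\epsilon\log\frac{\log G}{\epsilon\beta}\right)^k,$$
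where $C_k$ depends only on $k$.

In particular, when $\Lambda(D)=0$ the answer is exact with probability at least $1-\beta$.

### 5.4 Privacy and Optimality

A valid database has *slack* if, for each replaceable attribute, the actual maximum frequency is at most half the declared bound. This holds automatically when replaceable attributes have no finite bounds. Slack is needed only for the comparison with the optimum.

**Theorem 5.6 (Optimal Noise).** Under an anchored policy, the mechanism is $\epsilon$-DP. For every database $D$ with slack,
$$\Lambda(D)\le\omega_k(D)\le k\Delta(D),$$
and every $(1,0.1)$-DP mechanism has error at least $\Lambda(D)/(2k)$ on some database within $k$ steps of $D$.

For fixed $\epsilon$, the mechanism is therefore within $O((\log\log G)^k)$ of the Laplace mechanism with the true sensitivity. It is also within that factor of the best worst-case error over the $k$-step neighborhood of $D$. Relative to $\Lambda$, this factor is necessary.

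**Proposition 5.7 (Tightness).** Fix $k\ge1$ and $\epsilon\in(0,1]$. There are an anchored policy and a `SUM` query with parameter $k$ such that, for large $G$, every $\epsilon$-DP mechanism has error $\Omega((\log\log G)^k)\,\Lambda(D)$ on some $G$-bounded $D$ with $\Lambda(D)>0$.

## 6 Hardness for Reassigning Policies

### 6.1 Encoding Polynomials

Capture lets every reassigning policy express the same problem: release a public polynomial in private bits while hiding changes to any $m$ of the bits.

**Lemma 6.1 (Encoding).** Fix a reassigning policy and $d\ge1$. After adding one $\mathsf{PUB}$ relation, there are a flat `COUNT` query $Q$ and a constant $C_0$ with the following property.

Let $m\ge4$, and let $p$ be a multilinear integer polynomial of degree at most $d$ in $n$ variables. There are frequency bounds, with largest ownership bound $m$, and databases $D_p(u)$ for $u\in\{0,1\}^n$ such that:

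1. Each $D_p(u)$ has slack, uses each foreign key value at most twice per column, and can be built in time polynomial in $n$ and the sum of the absolute coefficients of $p$. All of them have the same public part.
2. Every valid $D$ with that public part determines a string $u(D)$ with $Q(D)=p(u(D))+c_p$, where $c_p$ depends only on $p$. Also $u(D_p(u))=u$.
3. The strings of neighboring databases differ in at most $C_0m$ positions.
4. If $u,u'$ differ in at most $m$ positions, then $D_p(u)$ and $D_p(u')$ have a common neighbor.

The first consequence needs no computational assumption.

**Corollary 6.2 (No Truncation).** For the query with $d=1$ and every $m\ge4$, every $(1,0.1)$-DP mechanism has error at least $m/2$ on some database with foreign key frequencies at most $2$ and $\Lambda(D)=O(1)$.

Thus no mechanism can replace the declared bound by the actual frequencies. One might still hope to match the true sensitivity, which accounts for the declared bound. We next rule this out for efficient mechanisms.

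### 6.2 The Computational Barrier

A *standard* vector or tensor has independent $N(0,1)$ entries. As usual for the following problem, algorithms may use real arithmetic and sample Gaussians.

**Assumption 6.3 (Tensor PCA).** Fix any $K\ge3$. Let $W\in(\mathbb R^n)^{\otimes K}$ be standard, and let $v$ be an independent uniform unit vector. No polynomial-time algorithm distinguishes $n^{K/4-1/2}v^{\otimes K}+W$ from $W$ with advantage $1/3$ for all large $n$.

The model is due to Montanari and Richard [18]. The conjectured threshold for the signal strength is $n^{K/4}$, so the assumption has a margin of $\sqrt n$. Evidence includes sum-of-squares and low-degree lower bounds [19, 20] and reductions from variants of hypergraph planted clique [21].

**Theorem 6.4 (Hardness).** Suppose Assumption 6.3 holds, and fix any reassigning policy. For each bound below, one can add a $\mathsf{PUB}$ relation and choose a flat `COUNT` query so that no polynomial-time $(1,0.1)$-DP mechanism attains that error on all databases with slack:

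1. $m^\gamma(\log N)^{O(1)}\,(1+\Delta(D))$, for any given $0<\gamma<1/3$.
2. $m^C(\log N)^{O(1)}\,(1+\omega_{\lceil\log^2N\rceil}(D))$, for any given $C>0$.

### 6.3 One Polynomial with Two Views

The proof constructs a polynomial whose values at two nearby points are far apart. Seen from the first point, it is indistinguishable from a polynomial that is nearly zero everywhere. Seen from the second, it is indistinguishable from a different polynomial that varies slowly. An efficient mechanism that is accurate on slowly varying polynomials must then be accurate at both points, which privacy forbids.

Fix $\theta\in(0,1/4)$ and set
$$j=\Big\lceil\frac3{1/4-\theta}\Big\rceil,\quad K=2j-1,\quad s=n^{-\theta},\quad\nu=n^{-K/2-1},\quad\mu=(2/\pi)^{K/2}.$$
For $b\in\{0,1\}$, vectors $x,g\in\mathbb R^n$ and a tensor $W$, put $a=\langle x,y\rangle/n$ and $h=\langle g,y\rangle/(sn)$, and define
$$f(y)=b\,a^K+\sum_{i=j}^K\alpha_{b,i}\,h^ia^{K-i}+\nu\langle W,y^{\otimes K}\rangle.\tag{1}$$
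Let $\mathcal P_b$ be the law of $(x,f)$ when $x,g,W$ are independent and standard. Let $\mathcal N_b$ be its law when $g=0$ instead. The next lemma chooses the coefficients.

**Lemma 6.5 (Two Views).** There are explicit coefficients with $|\alpha_{b,i}|\le3^K$ and a random triple $(x_0,x_1,f)$ such that $(x_b,f)\sim\mathcal P_b$ for both $b$. With probability $1-o(1)$, the vectors $\operatorname{sgn}x_0$ and $\operatorname{sgn}x_1$ differ in at most $sn$ positions, and $f(\operatorname{sgn}x_b)=b\mu+o(1)$ for both $b$.

**Lemma 6.6 (Simulation).** A polynomial-time algorithm maps a tensor $Y$ of order $K$ to one vector $x$ and polynomials $f_{b,\zeta}$, where $b\in\{0,1\}$ and $\zeta$ ranges over a set of polynomial size, with the following properties.

1. If $Y$ is standard, then $(x,f_{b,\zeta})\sim\mathcal N_b$ for all $b,\zeta$.
2. If $Y=n^{K/4-1/2}v^{\otimes K}+W$, there is an index $\zeta(v)$ such that, for each $b$, the law of $(x,f_{b,\zeta(v)})$ is within total variation $o(1)$ of $\mathcal P_b$.

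## 7 The Dichotomy

Say that a policy *admits efficient optimal noise* if the following holds after any $\mathsf{PUB}$ relations without foreign keys are added to its schema. Every flat query has a polynomial-time $1$-DP mechanism that, given $G$, has error $(\log G)^{O(1)}(1+\Delta(D))$ on all $G$-bounded databases with slack.

**Theorem 7.1 (Dichotomy).** Every anchored policy admits efficient optimal noise. Under Assumption 6.3, no reassigning policy does.

## 8 Case Study

The criterion can be read directly from the labels. For the policies in [1] it gives the following.

| Policy | Replaceable ownership keys | Class |
|---|---|---|
| All relations $\mathsf{DEL}$ | none | anchored |
| University, faculty | none | anchored |
| University, students | Enrollment.uid, Scholarship.uid | reassigning |
| TPC-H, customers | Order to Customer | reassigning |
| TPC-H, suppliers | Partsupp to Supplier | reassigning |

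A curator with a reassigning policy has an alternative. She can take $D\setminus e$ as the counterfactual world for $e$, a relational analogue of zero-out adjacency [24]. A deleted student's enrollments then remain, with default grades and a NULL student. All public sizes and columns are preserved.

Since $(D\setminus e)\setminus e=D\setminus e$, Theorem 5.5 makes $D$ and $D\setminus e$ indistinguishable, with error governed by $\Lambda(D)$. This guarantee differs from the original one, as Corollary 6.2 says it must. It shows that the barrier comes from handing records to other entities.

## 9 Conclusion and Future Work

Assuming that tensor PCA is hard, a policy admits efficient optimal noise for flat queries exactly when it never changes the owner of a record. The mechanism and the impossibility of truncation are unconditional.

The mechanism treats one entity policy at a time and does not cover nested aggregates. Both extensions remain open, as does the best exponent in Theorem 6.4(1).

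## A Proofs for Sections 3 and 5

### A.1 Supporting Lemmas

**Proof of Lemma 3.2.** The sets $O_b=\{y:|y-Q(D_b)|\ge\alpha\}$ cover $\mathbb R$. Hence
$$1\le\sum_b\Pr[\mathcal M(D^*)\in O_b]\le\mathrm e\sum_b\Pr[\mathcal M(D_b)\in O_b]+0.2.$$
One term of the last sum is at least $0.4/\mathrm e>0.14$. ∎

**Proof of Lemma 5.2.** A record has at most $\kappa$ owners, so a $q$-tuple of records has at most $k$. The tuple's contribution to $Q(D\setminus B)$ depends only on which of these owners lie in $B$. By interpolation from at most $2^k$ values, it is a multilinear integer polynomial in their variables. Summing over tuples gives $P_D$.

For the last claim it suffices to show $(D\setminus e)\setminus B=D\setminus(B\cup\{e\})$. Scrubbing does not change the defaults. A record owned by $e$ is therefore deleted or reset identically on both sides. A record not owned by $e$ reaches only records not owned by $e$, and these are unchanged in $D\setminus e$. It has the same owners in $D\setminus e$ as in $D$, so it is also treated identically. ∎

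**Proof of Lemma 5.4.**

*Part 1.* Take $\pi_U=0$ for $U\ne\emptyset$. Then $z_S=1$ and $\partial_\emptyset=Q(D)$. For $U\ne\emptyset$, inclusion-exclusion gives
$$\partial_U=\sum_{S\supseteq U}w_S=\sum_{B\subseteq U}(-1)^{|B|}\big(Q(D\setminus B)-Q(D)\big).$$
Its absolute value is at most $2^k\Lambda(D)$.

*Part 2.* Let $\pi$ witness $y\in I_r(P',\tau)$. Define $\hat\pi_U=\pi_{U\setminus\{e\}}$ for $|U|\le k$. The mass of $\hat\pi$ on sets of size $j$ is at most $\binom rj+\binom r{j-1}=\binom{r+1}j$.

If $e\notin S$, then $\hat z_S=z_S$. If $e\in S$, the terms for $U$ and $U\cup\{e\}$ cancel, so $\hat z_S=0$. Each $\partial_U(\hat\pi)$ for $P$ thus equals $\partial_U(\pi)$ for $P'$. This proves the first inclusion.

Now let $\pi$ witness $y\in I_r(P,\tau)$, and use the same $\pi$ for $P'$. The quantity for $P'$ indexed by $U$ is $0$ if $e\in U$. Otherwise it is $\partial_U(\pi)-\partial_{U\cup\{e\}}(\pi)$, where the second term vanishes if $|U|=k$. All constraints at radius $r+1$, including the one for $U=\emptyset$, follow from
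$$\binom r{\le j}+\binom r{\le j-1}=\binom{r+1}{\le j}.$$

*Part 3.* Let $\pi,\pi'$ be witnesses, and put $Z=\sum_Sw_Sz_Sz'_S$. Expanding $z'_S$ gives $Z=\sum_U(-1)^{|U|}\pi'_U\partial_U(\pi)$. By Vandermonde's identity,
$$|Z-y|\le\tau\sum_{j=0}^k\binom{r'}j\binom r{\le k-j}=\tau\binom{r+r'}{\le k}.$$
Symmetrically, $|Z-y'|\le\tau'\binom{r+r'}{\le k}$. Adding the two bounds proves the claim. ∎

### A.2 Upper Bound Theorems

**Proof of Theorem 5.5.**

*Time.* Both $t$ and $\bar r$ are polynomially bounded, so the mechanism solves polynomially many linear programs. Each level set of $\sigma(y)$ is a union of at most two integer intervals. We can therefore sample a level and then a uniform point in it.

*Privacy.* By Lemmas 5.2 and 5.4(2), every score changes by at most $1$ between $D$ and $D\setminus e$. It changes by at most $2$ between $D$ and $D'$. In each stage, the weights and their sum change by factors of at most $\rho^{-2}$. The two stages together cost at most $\rho^{-8}\le\mathrm e^\epsilon$.

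*The scale.* Write $\Lambda=\Lambda(D)\le G$. Let $i^*$ be least with $\tau_{i^*}\ge2^k\Lambda$. Then $\tau_{i^*}\le2^{k+1}\Lambda$, and Lemma 5.4(1) gives $r_i=0$ for $i\ge i^*$.

The first index with $r_i\le t$ has $\sigma_i\le0$. An index with $i>i^*$ or $r_i>2t$ has $\sigma_i\ge t$. Except with probability $(L+1)\rho^t\le\beta/2$, we therefore have $\tau\le2^{k+1}\Lambda$ and $I_{2t}(P_D,\tau)\ne\emptyset$. Fix such a $\tau$.

*The answer.* Apply Lemma 5.4(3) with $Q(D)\in I_0(P_D,2^k\Lambda)$, and use $\binom r{\le k}\le(r+1)^k$. This gives
$$|y-Q(D)|\le3\cdot2^k\Lambda(r+1)^k\qquad\text{for }y\in J_r.\tag{2}$$
The rounding term $1/2$ disappears because both sides are integers. In particular, $J_{2t}\subseteq[-H,H]$.

A nonempty $I_{2t}$ has length at least $2\tau$, so $|J_{2t}|\ge2\tau+1$. The total weight is thus at least $(2\tau+1)\rho^{2t}$. It follows that $\Pr[\sigma(y)=\bar r]\le\beta/4$.

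Lemma 5.4(3), applied to two points of $I_r(P_D,\tau)$, gives $|J_r|\le2\tau(2r+1)^k+2$. Since $\rho\le\mathrm e^{-\epsilon/9}$, for any $r^*\ge 0$ we have
$$\Pr[r^*<\sigma(y)<\bar r]\le\sum_{r>r^*}2(2r+1)^k\rho^{r-2t}\le O_k(\epsilon^{-k-1})\,\rho^{r^*/2-2t}.$$
This is at most $\beta/4$ for some
$$r^*=4t+O_k\Big(\frac1\epsilon\log\frac1{\epsilon\beta}\Big)=O_k\Big(\frac1\epsilon\log\frac{\log G}{\epsilon\beta}\Big).$$
So $y\in J_{r^*}$ with probability at least $1-\beta$, and (2) gives the result. ∎

**Proof of Theorem 5.6.**

*Privacy.* Let $D\to_eD'$. The defaults agree in $D$ and $D'$. Ownership keys are unchanged, so every record that $e$ owns in $D'$ was owned by $e$ in $D$.

In a well-formed anchored policy, no ownership key leads from a non-$\mathsf{DEL}$ relation to a $\mathsf{DEL}$ relation. Hence a path from a non-$\mathsf{DEL}$ record to $e$ survives in $D'$. Scrubbing $e$ therefore resets the same records in both databases and removes all their differences. Thus $D\setminus e=D'\setminus e$, and Theorem 5.5 applies.

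*Optimality.* Let $D$ have slack. We claim that each $D\setminus B$ is valid. It contains no NULL. By the preceding observation, a record that refers to a deleted record is itself deleted. The cyclic defaults have the smallest possible maximum frequency, so a mixture of actual and default values has at most twice the actual maximum frequency. By slack, this is within the bound.

Scrubbing the members of $B$ one at a time is therefore a path of neighbors. This gives $\Lambda(D)\le\omega_k(D)\le k\Delta(D)$. On a path attaining $\Lambda(D)$, some step changes $Q$ by at least $\Lambda(D)/k$. Lemma 3.2 applied to this step gives the lower bound. ∎

**Proof of Proposition 5.7.** We use a packing argument, as in [25] for the linear case. Take an entity relation and one relation with $k$ foreign keys into it and an integer weight. Label both $\mathsf{DEL}$, impose no frequency bounds, and let $Q$ sum the weights. Every multilinear integer polynomial of degree at most $k$ without constant term is then $P_D$ for some $D$.

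Let $r=\lfloor\ln\ln G/(2\epsilon)\rfloor$. For $0\le i\le\frac12\log_3G$, let $D_i$ have $r$ entities and polynomial
$$3^i\Big(\sum_{U\subseteq[r],\,|U|=k}\ \prod_{e\in U}(1-X_e)-\binom rk\Big).$$
For large $G$, the database $D_i$ is $G$-bounded, $\Lambda(D_i)=3^i$ and $Q(D_i)=-3^i\binom rk$. It is $r$ steps from the empty database.

The intervals of radius $\frac13\binom rk\Lambda(D_i)$ around the answers are disjoint. If each had probability at least $0.9$ on its own database, each would have probability at least $0.9\,\mathrm e^{-\epsilon r}\ge0.9/\sqrt{\ln G}$ on the empty database. There are $\Omega(\ln G)$ intervals, a contradiction. ∎

## B Proofs for Sections 6 and 7

### B.1 Supporting Lemmas

**Proof of Lemma 6.1.** By acyclicity, choose a relation $R$ with a replaceable ownership key $F$ such that no relation reachable from $R$ has one. Call the reachable relations *ancestors*. They include $R^\star$. Give $F$ the bound $m$, all other foreign keys the bound $2$, and all non-key attributes the bound $\infty$.

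*Tables.* Each ancestor has records $0,1,\dots,2n$, and every foreign key of record $i$ equals $i$. Omit record $0$ from the owned $\mathsf{DEL}$ ancestors. No reference dangles: by well-formedness and the choice of $R$, an ancestor that refers to an owned $\mathsf{DEL}$ relation is itself owned and $\mathsf{DEL}$.

The table of $R$ has records $1,\dots,2n$. Each foreign key of a record equals the record's own key, except that record $n+i$ has $F=i$ when $u_i=1$. Non-key attributes take fixed values. All other original tables are empty. For any valid $D$ with this public part, let $u_i(D)$ indicate that records $i$ and $n+i$ of $R$ agree on $F$.

*Query.* The new public relation has a primary key, a sign and $d$ pairs of integer columns. A nonconstant monomial with coefficient $c$ contributes $|c|$ rows. Each has the sign of $c$ and lists the pairs $(i,n+i)$ for the monomial's variables, repeating a pair if necessary.

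The query joins each row with the $2d$ listed records of $R$. It counts a positive row when all $d$ pairs agree on $F$, and a negative row when some pair disagrees. A negative row thus contributes one minus its monomial. This proves properties 1 and 2.

*Neighbors.* The number of records that an entity owns in $R$ is at most the sum, over foreign key paths from $R$ to $R^\star$, of the product of the bounds on the path. Each path uses $F$ at most once, so this is at most $C_0m$. Only those records of $R$ can change in a step, which proves property 3.

For property 4, let $u,u'$ differ on a set $S$ with $|S|\le m$. Form $D^*$ from $D_p(u)$ by restoring the omitted records $0$ and setting $F=0$ in the records $n+i$ for $i\in S$. This database is valid. Its entity $0$ owns exactly those records of $R$ and the records $0$ of the owned ancestors. Hence $D^*\to_0D_p(u)$ and $D^*\to_0D_p(u')$. ∎

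**Proof of Lemma 6.5.** Let $c=\sqrt{1-s^2}$. Take independent standard $x_0,g_0,W$, and put
$$x_1=cx_0+sg_0,\qquad g_1=sx_0-cg_0.$$
This transformation is orthogonal, so $x_1,g_1,W$ are also independent and standard. Let $a_b=\langle x_b,y\rangle/n$ and $h_b=\langle g_b,y\rangle/(sn)$. From $g_0+cg_1=sx_1$ and $g_1+cg_0=sx_0$ we obtain
$$h_0+ch_1=a_1,\qquad h_1+ch_0=a_0.$$
Split the binomial expansion of $a_1^K$ into two halves. Since $K=2j-1$,
$$\Phi:=\sum_{i=j}^K\binom Ki h_0^i(ch_1)^{K-i}=a_1^K-\sum_{i=j}^K\binom Ki(ch_1)^ih_0^{K-i}.$$
Substitute $h_1=a_0-ch_0$ in the first expression and $h_0=a_1-ch_1$ in the second. For both $b$, the result has the form
$$\Phi=b\,a_b^K+\sum_{i=j}^K\alpha_{b,i}h_b^ia_b^{K-i}.$$
The coefficients depend only on $c$ and $K$, and they are bounded by $\sum_i\binom Ki2^{K-i}=3^K$. So $f=\Phi+\nu\langle W,y^{\otimes K}\rangle$ satisfies $(x_b,f)\sim\mathcal P_b$ for both $b$.

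At $y=\operatorname{sgn}x_b$, we have $a_b=\|x_b\|_1/n\to\sqrt{2/\pi}$ in probability. At the same point, $h_b\sim N(0,1/(s^2n))$ and the noise term is $N(0,n^{-2})$. Hence $f(\operatorname{sgn}x_b)\to b\mu$ in probability.

Finally, the coordinates of $x_0$ and $x_1$ differ in sign independently, each with probability $\arcsin(s)/\pi\le s/2$. Chebyshev's inequality bounds the number of differences by $sn$ with probability $1-o(1)$. ∎

**Proof of Lemma 6.6.** Write $Y=\lambda v^{\otimes K}+W$, where $\lambda$ is $0$ or $\lambda^*=n^{K/4-1/2}$. Sample a standard $x$ and put $\hat x=x/\|x\|_2$. Independently sample $\chi$, distributed as the norm of a standard vector. Then $g=\chi v$ is standard and independent of $x$.

*Step 1: Clone.* Take $Y$ and $j-1$ fresh standard tensors. Mix them by an orthogonal $j\times j$ matrix whose first column has all entries $j^{-1/2}$. This produces $j$ tensors with signal $\lambda j^{-1/2}v^{\otimes K}$ and independent standard noises. Index them by $i=j,\dots,K$.

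*Step 2: Lower the order.* Write $K-i=2l+\iota$ with $\iota\in\{0,1\}$. In tensor $i$, trace out $l$ pairs of indices and divide by $n^{l/2}$. If $\iota=1$, also fix one further index to $1$. Distinct entries of the result use disjoint entries of the original. The result $Y_i$ therefore has order $i$ and standard noise. When $\lambda=\lambda^*$, its signal is $\lambda_iv_1^\iota v^{\otimes i}$, where
$$\lambda_i=\lambda^*j^{-1/2}n^{-l/2}\ge j^{-1/2}n^{i/4-1/2}.$$

*Step 3: Adjust the strength.* The index $\zeta$ is a guess for $v_1$. It ranges over the multiples of $n^{-K}$ with $1/n\le|\zeta|\le1$. For each $b$ and $\zeta$, put
$$\eta_i=\frac{\sqrt j}\nu\,\alpha_{b,i}\Big(\frac\chi{sn}\Big)^i\Big(\frac{\|x\|_2}n\Big)^{K-i}.$$
Let $\xi_i$ be $\eta_i/(\lambda_i\zeta^\iota)$, clipped to $[-1,1]$. Form $Y_i'=\xi_iY_i+\sqrt{1-\xi_i^2}\,W_i'$ with fresh standard $W_i'$.

*Step 4: Assemble.* Let $Z_i$ be the sum of $Y_i'\otimes\hat x^{\otimes(K-i)}$ and a fresh standard tensor projected orthogonally to the subspace $(\mathbb R^n)^{\otimes i}\otimes\hat x^{\otimes(K-i)}$. Given $(v,\chi,x)$, the tensors $Z_i$ have independent standard noises. Output
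$$f_{b,\zeta}(y)=b\Big(\frac{\langle x,y\rangle}n\Big)^K+\frac\nu{\sqrt j}\sum_{i=j}^K\langle Z_i,y^{\otimes K}\rangle.$$

If $\lambda=0$, this gives $\mathcal N_b$ exactly. Now let $\lambda=\lambda^*$. If each $Y_i'$ had signal exactly $\eta_iv^{\otimes i}$, the output would be (1) with $g=\chi v$, and its law would be $\mathcal P_b$. It remains to bound the deviation from this ideal.

With probability $1-o(1)$, we have $\chi,\|x\|_2\le2\sqrt n$ and $|v_1|\ge1/n$. Since $(1/4-\theta)i\ge3$, on this event
$$|\eta_i|=O(n^{1+\theta i})=O(n^{i/4-2}).$$
So $|\eta_i/(\lambda_i\zeta^\iota)|=O(n^{-1/2})$, and no clipping occurs.

Let $\zeta(v)$ be a grid point nearest to $v_1$. The signal of $Y_i'$ is then $\eta_i(v_1/\zeta(v))^\iota v^{\otimes i}$. Its Euclidean distance from the ideal is at most $|\eta_i|n^{1-K}=o(1)$. The total variation distance between Gaussians with identity covariance is at most the distance between their means. Applying this conditionally on $(v,\chi,x)$ completes the proof. ∎

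### B.2 Lower Bound Theorems

**Proof of Corollary 6.2.** Take $n=m$ and $p=\sum_iu_i$. The databases $D_p(0^n)$ and $D_p(1^n)$ have a common neighbor, and their answers differ by $m$. Lemma 3.2 gives the error bound. In both databases, an entity owns $O(1)$ records of $R$, each of which joins one public row. Hence $\Lambda=O(1)$. ∎

**Proof of Theorem 6.4.** For part 1, choose $\theta<1/4$ with $\gamma(1-\theta)<\theta$, and put $\ell=0$. For part 2, put $\theta=1/5$ and $\ell=\lceil4C\rceil$. Define
$$\varphi(t)=\frac{\int_0^t(z(1-z))^\ell\,dz}{\int_0^1(z(1-z))^\ell\,dz}.$$
Then $\varphi(b+t)=b+O(|t|^{\ell+1})$ as $t\to0$, for $b\in\{0,1\}$. When $\ell=0$, we have $\varphi(t)=t$.

Use the query of Lemma 6.1 with $d=K(2\ell+1)$. Suppose that a polynomial-time $(1,0.1)$-DP mechanism $\mathcal M$ attains the stated error. We build a test for tensor PCA.

*The test.* Put $m=\lceil sn\rceil$ and $\Gamma=n^{d+\ell+2}$. Given a pair $(x,f)$, discard it if a coefficient of $f$ exceeds $1$ in absolute value. Under $\mathcal P_b$, Gaussian tail bounds show that this has probability $o(1)$.

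Otherwise, write $u\mapsto\Gamma\varphi(f(2u-\mathbf1)/\mu)$ as a multilinear polynomial on $\{0,1\}^n$. Round its coefficients to obtain an integer polynomial $p$. Rounding changes each value by at most $(n+1)^d=o(\Gamma s^{\ell+1})$. Let
$$D(x,f)=D_p\big((\mathbf1+\operatorname{sgn}x)/2\big).$$
This database has slack and has $N=n^{O(1)}$ records.

On input $Y$, run the algorithm of Lemma 6.6. For each pair that is not discarded, compute $Q(D(x,f))$ and run $\mathcal M$ on $D(x,f)$ independently $n$ times. A run *misses* if its output is at least $\Gamma/3$ from the answer. Accept if, for some pair, more than $12\%$ of the runs miss.

**Case** $Y$ contains the signal. Consider the triple of Lemma 6.5. With probability $1-o(1)$, the databases $D(x_0,f)$ and $D(x_1,f)$ are defined, and their answers differ by $(1-o(1))\Gamma$. On the same event, Lemma 6.1(4) gives them a common neighbor. By Lemma 3.2, one of them has miss probability at least $0.14$.

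Hence, for some $b$, a pair drawn from $\mathcal P_b$ has miss probability at least $0.14$ with probability at least $1/2-o(1)$. By Lemma 6.6(2) and Hoeffding's inequality, the test accepts with probability at least $1/2-o(1)$.

**Case** $Y$ is standard. Each generated polynomial is $f=b\,a^K+\nu\langle W,y^{\otimes K}\rangle$ for some standard $W$. With probability $1-o(1)$, the common vector $x$ satisfies
$$\big|\|x\|_1/n-\sqrt{2/\pi}\big|\le n^{-1/4},\qquad\|x\|_\infty\le2\sqrt{\ln n}.$$
For each generated polynomial, the noise term has absolute value at most $2n^{-1/2}$ on all of $\{\pm1\}^n$, except with probability $2^{n+1}\mathrm e^{-2n}$. By a union bound, these conditions hold for all pairs with probability $1-o(1)$.

On this event, $|a|\le1$ on the cube and $f(\operatorname{sgn}x)=b\mu+O(s)$. For points $y,y'$ of the cube at Hamming distance $t$,
$$|f(y)-f(y')|\le\frac{4Kt\sqrt{\ln n}}n+\frac4{\sqrt n}.\tag{3}$$

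For part 1, combine (3) with Lemma 6.1(2) and (3). For $D=D(x,f)$, this gives $1+\Delta(D)=O(\Gamma s\sqrt{\log n})$. The promised error is at most
$$\Gamma\,n^{\gamma(1-\theta)-\theta}(\log n)^{O(1)}=o(\Gamma).$$

For part 2, the string changes in $O(sn\log^2n)$ positions within $\lceil\log^2N\rceil$ steps. By (3), $f/\mu$ stays within $O(s\log^3n)$ of $b$. Thus $1+\omega_{\lceil\log^2N\rceil}(D)=O(\Gamma(s\log^3n)^{\ell+1})$. The promised error is at most
$$\Gamma\,n^{(4C-\ell-1)/5}(\log n)^{O(1)}=o(\Gamma).$$

In either part, every pair has miss probability at most $0.1$. Hoeffding's inequality and a union bound show that the test accepts with probability $o(1)$.

The test has advantage at least $1/2-o(1)$ and runs in expected polynomial time. Stopping it after a sufficiently large polynomial number of steps changes the advantage by $o(1)$. This contradicts Assumption 6.3. ∎

**Proof of Theorem 7.1.** Adding public relations keeps a policy anchored, so the first claim follows from Theorems 5.5 and 5.6.

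For the second claim, take the query of Theorem 6.4(1) with $\gamma=1/4$. Let $N_0\le N$ be the size of the added public table. Each of its rows is counted at most once, so every database is $G$-bounded for the public value $G=2N_0+4$. Efficient optimal noise would give error $(\log N)^{O(1)}(1+\Delta(D))$ on all databases with slack, which Theorem 6.4(1) excludes. ∎
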